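\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ID}{\mathrm{ID}}
\DeclareMathOperator{\mdeg}{mdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Degree-Bounded Identification of Causal Effects:\\
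Deterministic Polynomial Time and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear structural causal models, causal effects can often be recovered from covariances by a sequence of rational formulas. Hollering, Misra and Sturma gave a Gr\"obner basis algorithm, with a quasi-polynomial complexity bound, that certifies identifiability whenever formulas of degree at most $d$ exist. We give a deterministic algorithm that runs in time $n^{O(d)}$ on every acyclic mixed graph with $n$ nodes. It decides exactly which parameters are identifiable in degree $d$ and returns formulas of the lowest degree. The exponent is optimal up to a constant factor. Unconditionally, the formulas can require $n^{\Omega(d)}$ terms. Moreover, deciding whether they exist is NP-hard and W[1]-hard, and it is impossible in time $n^{o(d)}$ under the exponential time hypothesis.
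\end{abstract}

\section{Introduction}

A causal effect can be estimated from observational data only if the observed distribution determines it. Under latent confounding, this depends on the causal structure in a delicate way \citep{pearl2009}. We study the question for linear structural causal models \citep{wright1934}. Such a model is given by a mixed graph $G=(V,D,B)$ with directed edges $D$ and bidirected edges $B$. It postulates that the random vector $X=(X_v)_{v\in V}$ satisfies $X=\Lambda^\top X+\varepsilon$. The matrix $\Lambda$ of direct effects is supported on $D$, and the off-diagonal part of $\Omega=\mathrm{Var}[\varepsilon]$ is supported on $B$. Hence
\begin{equation}\label{eq:cov}
\mathrm{Var}[X]=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}.
\end{equation}
The graph is \emph{rationally identifiable} if the entries of $\Lambda$ and $\Omega$ are rational functions of the covariances $\sigma_{uv}$. Throughout, the directed part of $G$ is acyclic and $n=|V|\ge2$.

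\begin{example}\label{ex:iv}
The instrumental variable graph has the edges $1\to2\to3$ and $2\leftrightarrow3$. Here $\lambda_{23}=\sigma_{13}/\sigma_{12}$. We record this formula as the \emph{identifying polynomial} $\lambda_{23}\sigma_{12}-\sigma_{13}$, which has degree $2$.
\end{example}

Rational identifiability can be decided with Gr\"obner bases \citep{garcia2010}, at a cost that may be doubly exponential. \citet{doerfler2024} decide the closely related property of generic identifiability in polynomial space. Polynomial time is achieved by sufficient criteria based on half-treks \citep{foygel2012}, instrumental cutsets \citep{kumor2019} and auxiliary cutsets \citep{kumor2020}. When the directed edges form a tree, there are complete polynomial-time algorithms, first a randomized one \citep{gupta2024} and recently a deterministic one \citep{zander2026}.

Our starting point is the work of \citet{hms2026}. They identify the parameters one after another and let each formula use the parameters identified before it. The smallest degree in which this succeeds is the \emph{identifying degree} $\ID_G$. Their main theorem states that their algorithm answers ``yes'' if $\ID_G\le d$, answers ``no'' if $G$ is not rationally identifiable, and has complexity
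\begin{equation}\label{eq:old}
O\big(d\,n^5\,(3dn)^{4\alpha d^2\log(3dn)}\big).
\end{equation}
Here and below, $\alpha\in[2,3]$ is a constant such that $N\times N$ matrices can be multiplied and row reduced in $O(N^\alpha)$ operations. One may take $\alpha=2.38$.

We remove the logarithm from the exponent, make the exponent linear in $d$, and obtain an exact answer. In short, our main result is the following.

\begin{theorem}\label{thm:intro}
Let $G$ be an acyclic mixed graph and let $d\ge2$. The deterministic Algorithm~\ref{alg:main} returns ``yes'' if and only if $G$ is rationally identifiable and $\ID_G\le d$. In this case it also finds $\ID_G$ and identifying polynomials that attain it. It can be implemented with
\[
d^{O(d)}\,n^{\alpha d+4}
\]
arithmetic operations, and with $n^{O(d)}$ bit operations.
\end{theorem}

Two lower bounds show that the exponent has the right order. For odd $d\geq 3$, there are graphs with $\ID_G\le d$ for which writing down identifying polynomials of degree at most $d$ takes at least $(n/(5d))^{(d-1)/2}$ terms (Theorem~\ref{thm:size}). Even if no formula is requested, deciding whether $\ID_G\le d$ is at least as hard as finding a clique of size about $d/2$ (Theorem~\ref{thm:hard}).

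There are only $n^{O(d)}$ monomials of degree at most $d$, so it is natural to look for identifying polynomials by linear algebra. The obstacle is that a single entry of~\eqref{eq:cov} can have exponentially many terms. Evaluating at random points avoids the expansion, but the answer may then be wrong. We instead build the graph one directed edge at a time. Each new edge acts \emph{linearly} on the covariances. Therefore the relations of degree at most $d$ for the larger graph are determined by those of degree at most $d$ for the smaller one. In the language of complexity theory, a polynomial of bounded degree in the covariances is a read-once oblivious branching program in the edge coefficients. The way we pass a basis from one step to the next comes from the identity test of \citet{raz2005}. Splitting the linear algebra along a multigrading follows \citet{cummings2023}.

Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:ideal} shows how to compute all relations of bounded degree, and Section~\ref{sec:main} derives the identification algorithm. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:comparison} compares our results with existing methods. Proofs are collected in the Appendix.

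\section{Rational Identifiability}\label{sec:setup}

We use the algebraic setting of \citet{hms2026}. Let $\lambda$ consist of one indeterminate $\lambda_{uv}$ for each edge $u\to v$. Let $\omega$ consist of one indeterminate $\omega_{uv}=\omega_{vu}$ for each edge $u\leftrightarrow v$ and one indeterminate $\omega_{vv}$ for each node. The elements of $\theta=\lambda\cup\omega$ are the \emph{parameters}, and $|\theta|\le n^2$. They fill the matrices $\Lambda$ and $\Omega$, and symbols that belong to absent edges are read as zero. Let $\Sigma=(\sigma_{uv})$ be a symmetric matrix of further indeterminates. Consider the homomorphism
\[
\tau=\tau_G:\R[\theta,\sigma]\to\R[\theta],\qquad
\sigma_{uv}\mapsto[(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}]_{uv},
\]
which fixes every parameter, and put $\I=\ker\tau$. The entry $(w,v)$ of $(I-\Lambda)^{-1}$ is the sum, over all directed paths from $w$ to $v$, of the product of the edge coefficients. A parameter $q$ is \emph{rationally identifiable} if $q=\tau(b)/\tau(a)$ for some $a,b\in\R[\sigma]$ with $a\notin\I$.

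\begin{definition}
Let $\theta_{\id}\subseteq\theta$ and $q\in\theta\setminus\theta_{\id}$. An \emph{identifying polynomial for $q$ over $\theta_{\id}$} is an element $qa-b\in\I$ with $a,b\in\R[\theta_{\id},\sigma]$ and $a\notin\I$. An \emph{identifying sequence} is a list of distinct parameters, each with an identifying polynomial over the set of its predecessors. Its \emph{degree} is the largest total degree of these polynomials. It is \emph{complete} if it lists all of $\theta$.
\end{definition}

\begin{definition}
The \emph{identifying degree} $\ID_G$ is the least degree of a complete identifying sequence. For $q\in\theta$, let $\ID_G(q)$ be the least degree of an identifying sequence that contains $q$. Either number is $\infty$ if there is no such sequence.
\end{definition}

The number $\ID_G$ is the one defined by \citet{hms2026}. Substituting the formulas of a sequence into each other shows that $\ID_G(q)<\infty$ if and only if $q$ is rationally identifiable. An identifying polynomial for $q$ over $\theta_{\id}$ remains one over every larger set that avoids $q$. We can therefore concatenate sequences and delete repetitions, which gives $\ID_G=\max_q\ID_G(q)$.

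\begin{remark}\label{rem:omega}
Each $\omega_{uv}$ has the identifying polynomial $\omega_{uv}-[(I-\Lambda)^\top\Sigma(I-\Lambda)]_{uv}$ over $\lambda$. Its degree is at most $3$.
\end{remark}

\section{Computing Relations of Bounded Degree}\label{sec:ideal}

We fix $d\ge2$ and compute the elements of $\I$ of degree at most $d$, without ever expanding~\eqref{eq:cov}.

\subsection{Adding One Edge at a Time}

Fix a topological order of $V$, and list the directed edges so that their heads are nondecreasing in this order. For $0\le i\le|D|$, let $G_i$ have all nodes and bidirected edges of $G$ and the first $i$ directed edges. Write $\tau_i=\tau_{G_i}$. Let $P_i$ be the space of polynomials of degree at most $d$ in $\sigma$ and the parameters of $G_i$.

Let $u\to v$ be the $i$-th edge. Then $v$ has no children in $G_i$, so the only effect of this edge is to add $\lambda_{uv}X_u$ to $X_v$. Accordingly, let $\varphi_i$ be the substitution
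\begin{equation}\label{eq:phi}
\sigma_{wv}\mapsto\sigma_{wv}+\lambda_{uv}\sigma_{wu}\quad(w\ne v),\qquad
\sigma_{vv}\mapsto\sigma_{vv}+2\lambda_{uv}\sigma_{uv}+\lambda_{uv}^2\sigma_{uu},
\end{equation}
which fixes all other variables.

\begin{lemma}\label{lem:edge}
There are linear maps $C_{i,0},\dots,C_{i,2d}:P_i\to P_{i-1}$ such that, for all $f\in P_i$,
\[
\varphi_i(f)=\sum_{j=0}^{2d}\lambda_{uv}^j\,C_{i,j}f
\qquad\text{and}\qquad
\tau_i(f)=\sum_{j=0}^{2d}\lambda_{uv}^j\,\tau_{i-1}(C_{i,j}f).
\]
In particular, $\tau_i(f)=0$ if and only if $\tau_{i-1}(C_{i,j}f)=0$ for all $j$.
\end{lemma}

\begin{example}
In Example~\ref{ex:iv}, the second edge is $2\to3$, and $\varphi_2(\lambda_{23}\sigma_{12}-\sigma_{13})=-\sigma_{13}$. The substitution $\varphi_1$ fixes $\sigma_{13}$, and $\tau_0(\sigma_{13})=0$ because $1\leftrightarrow3$ is absent. This proves $\lambda_{23}\sigma_{12}-\sigma_{13}\in\I$.
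\end{example}

Repeated use of Lemma~\ref{lem:edge} produces exponentially many linear conditions on $f$. However, the degree never increases, so at each step only $n^{O(d)}$ of them can be independent. We discard the others as they arise.

\subsection{Multigrading}

Rescaling the variables $X_v$ preserves the model. This gives a grading by $\mathbb{Z}^V$. With $\ee_v$ the unit vectors, define the \emph{multidegree} by
\[
\mdeg(\sigma_{uv})=\mdeg(\omega_{uv})=\ee_u+\ee_v,\qquad \mdeg(\lambda_{uv})=\ee_v-\ee_u.
\]
The product along a directed path from $w$ to $v$ has multidegree $\ee_v-\ee_w$. Hence every $\tau_i$ preserves multidegrees, and by~\eqref{eq:phi} so does every $\varphi_i$. Let $N_\mu$ be the number of monomials in $\R[\theta,\sigma]$ of degree at most $d$ and multidegree $\mu$. We only consider vectors $\mu$ with $N_\mu>0$.

\begin{lemma}\label{lem:count}
We have $\sum_\mu N_\mu\le(2n^2)^d$ and $\sum_\mu N_\mu^\alpha\le d^{O(d)}n^{\alpha d}$.
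\end{lemma}

A \emph{test matrix} for $\mu$ is an integer matrix $A_\mu$ with linearly independent rows, whose columns are indexed by these $N_\mu$ monomials, and whose kernel consists exactly of the coefficient vectors of polynomials in $\I$.

\begin{proposition}\label{prop:test}
Test matrices for all $\mu$ can be computed deterministically with $d^{O(d)}n^{\alpha d+2}$ arithmetic operations, and with $n^{O(d)}$ bit operations. Their entries lie between $0$ and $4^{dn}$.
\end{proposition}

Keeping only the columns of monomials in $\sigma$, we obtain in particular all polynomial constraints of degree at most $d$ that the model imposes on the covariance matrix.

\section{Degree-Bounded Identification via Rank Conditions}\label{sec:main}

Let $\theta_{\id}\subseteq\theta$, $q\in\theta\setminus\theta_{\id}$ and $k\le d$. Let $A'_\mu$ consist of the columns of $A_\mu$ indexed by monomials of degree at most $k$ in $q\cdot\R[\theta_{\id},\sigma]$. Let $A''_\mu$ consist of those indexed by monomials of degree at most $k$ in $\R[\theta_{\id},\sigma]$.

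\begin{lemma}\label{lem:rank}
The parameter $q$ has an identifying polynomial of degree at most $k$ over $\theta_{\id}$ if and only if
\begin{equation}\label{eq:rank}
\rank(A'_\mu\mid A''_\mu)<\rank A'_\mu+\rank A''_\mu\qquad\text{for some }\mu.
\end{equation}
Given such a $\mu$, an identifying polynomial with rational coefficients can be found with $O(N_\mu^\alpha)$ operations.
\end{lemma}

The test matrices do not depend on $\theta_{\id}$, so Algorithm~\ref{alg:main} computes them only once.

\begin{algorithm}[ht]
\caption{Identification in lowest degree}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An acyclic mixed graph $G$ and a degree bound $d\ge2$.
\STATE Compute the test matrices $A_\mu$ by Proposition~\ref{prop:test}, and set $\theta_{\id}=\emptyset$.
\FOR{$k=1,\dots,d$}
\WHILE{some $q\in\theta\setminus\theta_{\id}$ satisfies~\eqref{eq:rank}}
\STATE Compute an identifying polynomial $g_q$ by Lemma~\ref{lem:rank}.
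\STATE Output $(q,k,g_q)$ and add $q$ to $\theta_{\id}$.
\ENDWHILE
\ENDFOR
\RETURN ``yes'' if $\theta_{\id}=\theta$, and ``no'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} outputs a triple $(q,k,g_q)$ for exactly those parameters $q$ with $\ID_G(q)\le d$, and then $k=\ID_G(q)$. The output up to this triple is an identifying sequence of degree $k$. In particular, the algorithm returns ``yes'' if and only if $\ID_G\le d$. It can be implemented deterministically with $d^{O(d)}n^{\alpha d+4}$ arithmetic operations, and with $n^{O(d)}$ bit operations.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:intro}. It also treats single effects in graphs that are not identifiable as a whole.

\begin{remark}
Suppose that only some covariances are observed, for instance because some nodes are latent. Define identifying polynomials with the observed $\sigma_{uv}$ only, and omit from $A'_\mu$ and $A''_\mu$ all columns that involve the others. Then Lemma~\ref{lem:rank} and Theorem~\ref{thm:main} hold with the same proofs. This covers acyclic models with arbitrarily connected latent variables.
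\end{remark}

\section{Lower Bounds}\label{sec:lower}

Our first lower bound needs no complexity assumption. It applies to every algorithm that writes identifying polynomials as sums of monomials, even if the algorithm may exceed the degree $\ID_G$.

\begin{theorem}\label{thm:size}
For all $k,M\ge1$ there is an acyclic mixed graph $G$ with $n=2kM+2k+1$ nodes and $\ID_G\le2k+1$ such that, for every $d'$, each complete identifying sequence of degree at most $d'$ contains a polynomial with at least $(n/(5d'))^k$ terms.
\end{theorem}

Thus, for fixed odd $d\ge3$, the optimal exponent of $n$ for producing identifying polynomials lies between $(d-1)/2$ and $\alpha d+4$. One might hope to do better by encoding the formulas more compactly, or by only deciding whether they exist. The second lower bound addresses this.

\begin{theorem}\label{thm:hard}
Given an undirected graph $H$ on $h$ vertices and an integer $2\le k\le h$, one can construct in polynomial time a rationally identifiable acyclic mixed graph $G$ with $O(k^3h^2)$ nodes such that
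\[
\ID_G\le2k+2\quad\Longleftrightarrow\quad H\text{ has a clique of size }k.
\]
Moreover, $G$ has no directed path with two edges.
\end{theorem}

The clique problem is NP-hard \citep{karp1972} and W[1]-hard with parameter $k$ \citep{downey1995}. The exponential time hypothesis asserts that, for some $c>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{cm})$. Under this hypothesis, the clique problem cannot be solved in time $\Phi(k)h^{o(k)}$ for any computable function $\Phi$ \citep{chen2006}. Since $d=2k+2$ is linear in $k$, we obtain the following.

\begin{corollary}
Deciding whether $\ID_G\le d$ is NP-hard, and W[1]-hard with parameter $d$, even for rationally identifiable graphs. Under the exponential time hypothesis, it cannot be done in time $\Phi(d)\,n^{o(d)}$ for any computable function $\Phi$.
\end{corollary}

The graph in Theorem~\ref{thm:hard} has two layers, and its missing bidirected edges encode equations. \citet{doerfler2024} used this device to prove hardness of identifiability at a given numerical covariance matrix. In their setting the coefficients of the equations can be chosen, whereas here they are generic and only the graph is available. Our central equations are a sparse version of the equations of bipartite rigidity \citep{kalai2016}. A denominator of low degree can select only few of their variables, and a selection that suffices for identification must contain a clique.

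\section{Comparison to Existing Methods}\label{sec:comparison}

Suppose that every node has at most $s\geq 1$ parents. \citet[Propositions 7.2--7.4]{hms2026} show that $\ID_G\le2s+1$ if $G$ is identified by the half-trek or the instrumental cutset criterion, and that $\ID_G\le s^4+2s^3+s^2$ if it is identified by the auxiliary cutset criterion. Their algorithm therefore subsumes these criteria, but without matching their polynomial running time. For fixed $s$, Theorem~\ref{thm:main} closes this gap.

\begin{remark}
Let $w$ be the length of a longest trek, that is, the largest degree of any $\tau(\sigma_{uv})$. Theorem~5.1 of \citet{hms2026} also states the complexity $O(dn^5)$ when $w\ge2d\log(3dn)$, and its proof derives~\eqref{eq:old} for such graphs from this case. This special bound cannot hold as a bound on the running time. Take the graph of Theorem~\ref{thm:size} with $k=6$, let $d=13$, and add a disjoint directed path so that $2d\log(3dn)\le w=O(\log n)$. The path does not affect the proof of Theorem~\ref{thm:size}. Their algorithm computes a complete identifying sequence of degree at most $dw$, and such a sequence has $\Omega((n/\log n)^6)$ terms. Our proofs do not use their complexity analysis.
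\end{remark}

\section{Conclusion}

Degree-bounded identification in acyclic mixed graphs is possible in deterministic time $n^{O(d)}$. The linear exponent is necessary for writing down the formulas and, under the exponential time hypothesis, for deciding whether they exist. These are worst-case results, and we have not implemented the algorithm.

Two questions remain open. First, Lemma~\ref{lem:edge} uses acyclicity, and we do not know a deterministic polynomial-time algorithm for graphs with feedback loops. Second, our lower bounds do not exclude a faster algorithm that returns no formulas and only separates graphs with $\ID_G\le d$ from graphs that are not rationally identifiable.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs of Sections~\ref{sec:ideal} and~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
The image of any variable under $\varphi_i$ has degree at most $2$ in $\lambda_{uv}$ and total degree at most $1$ in the other variables. Hence $\varphi_i(f)$ has degree at most $2d$ in $\lambda_{uv}$, and its coefficients lie in $P_{i-1}$. This defines the maps $C_{i,j}$.

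Let $\Lambda_i$ be the coefficient matrix of $G_i$, and let $E$ be the matrix whose only nonzero entry is a $1$ in position $(u,v)$. Every edge out of $v$ comes after $u\to v$ in our list. Thus row $v$ of $\Lambda_i$ is zero, and $E\Lambda_i=0$. It follows that $(I+\lambda_{uv}E)(I-\Lambda_i)=I-\Lambda_{i-1}$, that is,
\[
(I-\Lambda_i)^{-1}=(I-\Lambda_{i-1})^{-1}(I+\lambda_{uv}E).
\]
Therefore $\tau_i(\Sigma)=(I+\lambda_{uv}E)^\top\tau_{i-1}(\Sigma)(I+\lambda_{uv}E)$. On the other hand,~\eqref{eq:phi} says that $\varphi_i(\Sigma)=(I+\lambda_{uv}E)^\top\Sigma(I+\lambda_{uv}E)$. So $\tau_i=\tau_{i-1}\circ\varphi_i$, where $\tau_{i-1}$ is extended by fixing $\lambda_{uv}$. This is the second identity. The last claim holds because no $\tau_{i-1}(C_{i,j}f)$ involves $\lambda_{uv}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
There are at most $n^2+\binom{n+1}{2}\le2n^2-1$ variables, which gives the first bound.

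A monomial of degree $j\le d$ is described by $j$ letters from $\{\lambda,\omega,\sigma\}$ and $2j$ indices. An index with value $v$ contributes $\ee_v$ or $-\ee_v$ to the multidegree $\mu$. Let $\rho=\|\mu\|_1\le2d$. By cancelling opposite contributions, we form $j-\rho/2$ pairs of indices with equal values. The remaining $\rho$ indices have values in the support of $\mu$, which has at most $2d$ elements. For fixed $\mu$, there are $d^{O(d)}$ choices for $j$, the letters, the positions of the pairs and the values of the unpaired indices. There are at most $n^{d-\rho/2}$ choices for the values of the pairs. Hence $N_\mu\le d^{O(d)}n^{d-\rho/2}$. At most $(2n)^\rho$ integer vectors have norm $\rho$. Since $\alpha\ge2$,
\[
\sum_\mu N_\mu^\alpha\le d^{O(d)}\sum_{\rho=0}^{2d}n^{\rho+\alpha(d-\rho/2)}\le d^{O(d)}n^{\alpha d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
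Let $P_{i,\mu}$ be the part of $P_i$ of multidegree $\mu$, with its monomial basis. A \emph{coefficient functional} on $P_{i,\mu}$ maps $f$ to the coefficient of a fixed monomial in $\tau_i(f)$. By induction on $i$, we construct matrices $A_{i,\mu}$ whose rows are linearly independent coefficient functionals and whose kernel is $P_{i,\mu}\cap\ker\tau_i$. Then $A_\mu=A_{|D|,\mu}$ is a test matrix.

We have $\tau_0(\Sigma)=\Omega$, so $\tau_0$ maps each monomial to a monomial or to zero. The coefficient functionals of the monomials that occur as images have disjoint nonempty supports. They form $A_{0,\mu}$.

Let $i\ge1$, let $u\to v$ be the $i$-th edge, and put $\nu=\ee_v-\ee_u$. Since $\varphi_i$ preserves multidegrees, $C_{i,j}$ restricts to a map $P_{i,\mu}\to P_{i-1,\mu-j\nu}$. By Lemma~\ref{lem:edge}, the space $P_{i,\mu}\cap\ker\tau_i$ is the common kernel of the matrices
\begin{equation}\label{eq:stack}
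A_{i-1,\mu-j\nu}\,C_{i,j},\qquad j=0,\dots,2d,
\end{equation}
where we omit those $j$ with $P_{i-1,\mu-j\nu}=0$. If a row of the first factor extracts the coefficient of a monomial $\mathbf m$, then by the same lemma the corresponding row of the product extracts the coefficient of $\lambda_{uv}^j\mathbf m$ in $\tau_i(f)$. We let $A_{i,\mu}$ be a maximal linearly independent subset of the rows of the matrices~\eqref{eq:stack}. Row reduction of the transpose is used only to select these rows, and the rows themselves are kept unchanged.

We now count operations. The image of a monomial under $\varphi_i$ has at most $3^d$ terms, so the matrices of the $C_{i,j}$ are obtained by direct expansion. Forming the $j$-th product in~\eqref{eq:stack} and merging its rows with those selected so far takes $O(N_\mu^\alpha+N_{\mu-j\nu}^\alpha)$ operations. Summing over $\mu$, $j$ and $i\le|D|\le n^2$, Lemma~\ref{lem:count} gives the bound $d^{O(d)}n^{\alpha d+2}$.

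Finally, each entry of $A_{i,\mu}$ and of~\eqref{eq:stack} is a coefficient of $\tau_i(f)$ for a monomial $f$ of degree at most $d$. These coefficients are nonnegative integers, so they are bounded by the value of $\tau_i(f)$ when all parameters equal $1$. At most $2^n$ directed paths end in any given node. The value is therefore at most $4^n$ for a single variable and at most $4^{dn}$ for $f$. The entries of $C_{i,j}$ lie between $0$ and $4^d$. Thus we perform $n^{O(d)}$ multiplications and row reductions of integer matrices of size $n^{O(d)}$ whose entries have $O(dn)$ bits. Gaussian elimination has polynomial bit complexity \citep{edmonds1967}, so $n^{O(d)}$ bit operations suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Condition~\eqref{eq:rank} says that $A'_\mu\mathbf a=A''_\mu\mathbf b\ne0$ for some vectors $\mathbf a,\mathbf b$. These are the coefficient vectors of polynomials $qa$ and $b$ of degree at most $k$, with $a,b\in\R[\theta_{\id},\sigma]$. By the definition of a test matrix, $qa-b\in\I$ and $qa\notin\I$. Hence $a\notin\I$, and $qa-b$ is an identifying polynomial.

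Conversely, let $qa-b$ be an identifying polynomial of degree at most $k$. The polynomials $qa$ and $b$ share no monomial, so both have degree at most $k$. Choose $\mu$ such that $\tau(qa)=q\tau(a)\neq0$ has a nonzero component of multidegree $\mu$. Since $\tau$ preserves multidegrees, the components of $qa$ and $b$ of multidegree $\mu$ have the same nonzero image under $\tau$. Their coefficient vectors satisfy $A'_\mu\mathbf a=A''_\mu\mathbf b\ne0$.

To find such vectors, reduce each of $A'_\mu$ and $A''_\mu$ to a maximal independent set of columns, and take any nonzero rational vector in the kernel of $(A'_\mu\mid-A''_\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that $\theta_{\id}=\{q:\ID_G(q)\le k\}$ at the end of round $k$. By Lemma~\ref{lem:rank}, the output up to that point is an identifying sequence of degree at most $k$. This gives the inclusion ``$\subseteq$''. Now suppose that some identifying sequence of degree at most $k$ contains a parameter outside $\theta_{\id}$, and let $q$ be the first one. Its polynomial is an identifying polynomial over $\theta_{\id}$. So $q$ satisfies~\eqref{eq:rank}, and the round has not ended. This proves the claim, and the statements about the output follow.

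The condition of the while-loop is evaluated at most $|\theta|+d$ times, each time for at most $|\theta|$ parameters. This makes $O(dn^4)$ tests of~\eqref{eq:rank}. Each takes $O(\sum_\mu N_\mu^\alpha)$ operations, applied to submatrices of the test matrices. Both complexity bounds now follow from Lemma~\ref{lem:count} and Proposition~\ref{prop:test}.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}

We write $[k]=\{1,\dots,k\}$. The graph has the nodes $y$, $x_i$, $z_i$, $c_{il}$ and $w_{il}$ for $i\in[k]$ and $l\in[M]$. Its edges are
\[
c_{il}\to x_i\to y,\qquad w_{il}\to z_i,\qquad
z_i\leftrightarrow c_{il},\qquad w_{il}\leftrightarrow x_i,\qquad z_i\leftrightarrow x_j\quad(j\in[k]),
\]
together with bidirected edges from $y$ to all $x_i$, $c_{il}$ and $w_{il}$. Put $\Gamma=\Omega(I-\Lambda)^{-1}=\tau((I-\Lambda)^\top\Sigma)$, and let $Q$ be the $k\times k$ matrix with entries $Q_{ij}=\Gamma_{z_ix_j}$. Then
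\[
Q_{ij}=\omega_{z_ix_j}\quad(i\ne j),\qquad
Q_{ii}=\omega_{z_ix_i}+\sum_l\omega_{z_ic_{il}}\lambda_{c_{il}x_i}.
\]
We may use the $Q_{ij}$ as coordinates on the parameter space in place of the $\omega_{z_ix_j}$. In particular, $\det Q$ is nonzero and irreducible over $\mathbb C$.

\medskip\noindent\emph{Step 1: $\ID_G\le2k+1$.}
Each edge $u\to v$ with $v\ne y$ has the identifying polynomial $\lambda_{uv}\sigma_{uu}-\sigma_{uv}$. The entry $(z_i,y)$ of $\Gamma(I-\Lambda)=\Omega$ gives $\sum_jQ_{ij}\lambda_{x_jy}=\Gamma_{z_iy}$. The entries in row $z_i$ of $(I-\Lambda)^\top\Sigma$ have degree $2$ and involve only $\sigma$ and parameters already identified. Cramer's rule therefore yields identifying polynomials of degree at most $2k+1$ for the $\lambda_{x_jy}$. Remark~\ref{rem:omega} completes the sequence.

\medskip
Now take any complete identifying sequence of degree at most $d'$. Let $q$ be its first parameter that has $y$ as an index, and let $qa-b$ be the polynomial for $q$.

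\medskip\noindent\emph{Step 2: $\det Q$ divides $\tau(a)$.}
Consider a general complex parameter point on the hypersurface $\det Q=0$, and let $\Sigma^*$ be the value of~\eqref{eq:cov} there. The kernel of $Q$ is spanned by a vector $\delta$ without zero entries. For $t\in\mathbb C$, obtain $\Lambda'$ from $\Lambda$ by replacing each $\lambda_{x_jy}$ with $\lambda_{x_jy}-t\delta_j$. Put $\Omega'=(I-\Lambda')^\top\Sigma^*(I-\Lambda')$ and $\beta_u=\sum_j\Gamma_{ux_j}\delta_j$. Then $\Omega'$ differs from $\Omega$ only in row and column $y$, where
\[
\Omega'_{uy}=\Omega_{uy}+t\beta_u\quad(u\ne y),\qquad \Omega'_{yy}=\Omega_{yy}+2t\beta_y+O(t^2).
\]
We have $\beta_{z_i}=(Q\delta)_i=0$. So $(\Lambda',\Omega')$ is a parameter point of $G$, and it has the same covariance matrix $\Sigma^*$. Furthermore,
\[
\beta_{x_i}=\omega_{x_ix_i}\delta_i,\qquad
\beta_{c_{il}}=\omega_{c_{il}c_{il}}\lambda_{c_{il}x_i}\delta_i,\qquad
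\beta_{w_{il}}=\omega_{w_{il}x_i}\delta_i,
\]
and $\beta_y$ is affine in the free coordinate $\omega_{x_1y}$ with slope $\delta_1$. At a general point, these numbers are all nonzero. Hence every parameter with index $y$, and in particular $q$, is a nonconstant function of $t$. The values of $a$ and $b$ do not depend on $t$, and $qa-b$ vanishes for all $t$. Thus $\tau(a)$ vanishes at general points of the hypersurface. As $\det Q$ is irreducible, it divides $\tau(a)$.

\medskip\noindent\emph{Step 3: counting terms.}
Fix $(l_1,\dots,l_k)\in[M]^k$ and abbreviate $c_i=c_{il_i}$ and $w_i=w_{il_i}$. Let $\psi:\R[\theta]\to\R(\theta)[t_1,\dots,t_k]$ be the substitution
\[
\omega_{z_ic_i}\mapsto\omega_{z_ic_i}+t_i/\lambda_{c_ix_i},\qquad
\omega_{w_ix_i}\mapsto\omega_{w_ix_i}-t_i/\lambda_{w_iz_i}\qquad(i\in[k]).
\]
By Step 2, $\psi(\tau(a))$ is a multiple of $\psi(\det Q)=\det(Q+\diag(t_1,\dots,t_k))$. It is nonzero, because its value at $t=0$ is $\tau(a)$. In any monomial order, the determinant has the leading monomial $t_1\cdots t_k$. So $\psi(\tau(a))$ has a term divisible by $t_1\cdots t_k$.

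The parameters $\omega_{z_ic_i}$ and $\omega_{w_ix_i}$ enter only the covariances of the pairs $(z_i,c_i)$, $(w_i,x_i)$, $(w_i,y)$, $(z_i,x_i)$ and $(z_i,y)$. They enter the last two through $\omega_{z_ic_i}\lambda_{c_ix_i}+\omega_{w_ix_i}\lambda_{w_iz_i}$, which $\psi$ fixes. Therefore the image of a variable under $\psi\circ\tau$ involves $t_i$ only if the variable lies in $W_{il_i}$, where
\[
W_{il}=\{\omega_{z_ic_{il}},\ \omega_{w_{il}x_i},\ \sigma_{z_ic_{il}},\ \sigma_{w_{il}x_i},\ \sigma_{w_{il}y}\}.
\]
It follows that some monomial of $a$ contains a variable from each of $W_{1l_1},\dots,W_{kl_k}$. The sets $W_{il}$ are pairwise disjoint. By the inequality of arithmetic and geometric means, one monomial of degree at most $d'$ has this property for at most $(d'/k)^k$ of the $M^k$ tuples. So $a$ has at least $(kM/d')^k$ terms. Since $n\le5kM$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:hard}}

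\subsection*{The construction}

Let $H$ have the vertex set $[h]$, and put $d=2k+2$. Every node of $G$ is a \emph{source} or a \emph{sink}. Every directed edge $p\to u$ leads from a source to a sink, and it always comes with the bidirected edge $p\leftrightarrow u$. No edge joins two sources. The \emph{core} of $G$ is as follows.
\begin{enumerate}
\item There are \emph{left} sinks $\ell_0$ and $\ell_{is}$, and \emph{right} sinks $r_0$ and $r_{is}$, for $i\in[k]$ and $s\in[h]$. We call $L_i=\{\ell_{is}:s\in[h]\}$ and $R_i=\{r_{is}:s\in[h]\}$ the \emph{classes}.
\item For $j\in[k]$, a source $p_j$ is a parent of all left sinks, and $p_j\leftrightarrow v$ for all $v\in R_j\cup\{r_0\}$. For $i\in[k]$, a source $p'_i$ is a parent of all right sinks, and $p'_i\leftrightarrow u$ for all $u\in L_i\cup\{\ell_0\}$.
\item A source $x$ has the edges $e_0=(x\to\ell_0)$ and $x\leftrightarrow r_0$.
\item A pair $(u,v)$ of a left and a right sink is \emph{compatible} if $u=\ell_0$ or $v=r_0$. The pair $(\ell_{is},r_{jt})$ is compatible if $i=j$ and $s=t$, or if $i\ne j$ and $st$ is an edge of $H$. For each incompatible pair $(u,v)$, a source $m_{uv}$ has the edges $m_{uv}\to u$ and $m_{uv}\leftrightarrow v$.
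\end{enumerate}
For every directed core edge $e\ne e_0$, we add $2d+1$ disjoint directed edges $f_1,\dots,f_{2d+1}$ on new nodes. The list $e,f_1,\dots,f_{2d+1},e_0$ is the \emph{chain} of $e$. For any two consecutive edges $p\to u$ and $p'\to u'$ of a chain, we add $p\leftrightarrow u'$ and $p'\leftrightarrow u$, and we call $\{u,u'\}$ a \emph{link}. The compatible pairs and the links are the \emph{test pairs}. Finally, we join two distinct sinks by a bidirected edge exactly when they do not form a test pair.

The core has $O(k^2h^2)$ directed edges, so $G$ has $O(k^3h^2)$ nodes. It can be built in polynomial time and has no directed path with two edges.

For sinks $u,v$, possibly equal, and a vector $\delta=(\delta_e)_{e\in D}$, define
\[
F_{uv}(\delta)=\sum_{p\in\pa(u)}\delta_{pu}\omega_{pv}+\sum_{p\in\pa(v)}\delta_{pv}\omega_{pu}+\sum_{p\in\pa(u)\cap\pa(v)}\delta_{pu}\delta_{pv}\omega_{pp}.
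\]
Since $(I-\Lambda)^{-1}=I+\Lambda$, we have for sources $p,p'$ and sinks $u,v$ that
\begin{equation}\label{eq:twolayer}
\tau(\sigma_{pp'})=\omega_{pp'},\qquad
\tau(\sigma_{pu})=\omega_{pu}+\lambda_{pu}\omega_{pp},\qquad
\tau(\sigma_{uv})=\omega_{uv}+F_{uv}(\lambda).
\end{equation}
The two sinks of a test pair have no common parent. For a compatible pair $(u,v)$,
\begin{equation}\label{eq:core}
F_{uv}(\delta)=\sum_{j=1}^k\delta_{p_ju}\omega_{p_jv}+\sum_{i=1}^k\delta_{p'_iv}\omega_{p'_iu}+
\begin{cases}\delta_{e_0}\omega_{xr_0}&\text{if }(u,v)=(\ell_0,r_0),\\0&\text{otherwise.}\end{cases}
\end{equation}
For the link of two consecutive edges $p\to u$ and $p'\to u'$,
\begin{equation}\label{eq:link}
F_{uu'}(\delta)=\delta_{pu}\omega_{pu'}+\delta_{p'u'}\omega_{p'u}.
\end{equation}
Every parameter $\omega_{pv}$ that occurs in~\eqref{eq:core} or~\eqref{eq:link} has $p\notin\pa(v)$, so it equals $\tau(\sigma_{pv})$. Let $\K\subseteq\R(\theta)$ be the field generated over $\R$ by these parameters. The next three lemmas prove the theorem.

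\begin{lemma}
The graph $G$ is rationally identifiable.
\end{lemma}

\begin{proof}
The test pairs give the equations $F_{uv}(\lambda)=\tau(\sigma_{uv})$. They are linear in $\lambda$, and their coefficients are covariances. By Cramer's rule and Remark~\ref{rem:omega}, it suffices to show that the homogeneous system has only the solution $\delta=0$. The links force $\delta_e=\kappa_e\delta_{e_0}$ for all $e\in D$, with factors $\kappa_e$ that do not involve $\omega_{xr_0}$. The equation of $(\ell_0,r_0)$ then reads $(\omega_{xr_0}+\kappa)\delta_{e_0}=0$, where $\kappa$ does not involve $\omega_{xr_0}$. Hence $\delta=0$.
\end{proof}

\begin{lemma}
If $H$ has a clique of size $k$, then $\ID_G\le d$.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_k$ be the clique. Put $u_0=\ell_0$, $v_0=r_0$, $u_i=\ell_{is_i}$ and $v_i=r_{is_i}$. All pairs $(u_i,v_j)$ are compatible. For $i,j\in[k]$, define the following signed monomials of degree $k$:
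\[
\xi_0=\prod_{i=1}^k\sigma_{p'_iu_i},\quad
\xi_i=-\xi_0\frac{\sigma_{p'_iu_0}}{\sigma_{p'_iu_i}},\qquad
\eta_0=\prod_{j=1}^k\sigma_{p_jv_j},\quad
\eta_j=-\eta_0\frac{\sigma_{p_jv_0}}{\sigma_{p_jv_j}}.
\]
Among $u_0,\dots,u_k$, only $u_0$ and $u_l$ are joined to $p'_l$. Hence $\sum_{i=0}^k\tau(\xi_i)\omega_{p'_lu_i}=0$ for all $l\in[k]$. Likewise $\sum_{j=0}^k\tau(\eta_j)\omega_{p_lv_j}=0$. By~\eqref{eq:twolayer} and~\eqref{eq:core},
\[
\lambda_{e_0}\sigma_{xr_0}\xi_0\eta_0-\sum_{i,j=0}^k\xi_i\eta_j\sigma_{u_iv_j}\in\I.
\]
This is an identifying polynomial of degree $2k+2$ for $\lambda_{e_0}$. Each link gives the element $\lambda_{pu}\sigma_{pu'}+\lambda_{p'u'}\sigma_{p'u}-\sigma_{uu'}$ of $\I$. Following the chains backwards from $e_0$, these identify the rest of $\lambda$ in degree $2$. Remark~\ref{rem:omega} completes the sequence.
\end{proof}

\begin{lemma}
If $H$ has no clique of size $k$, then $\ID_G>d$.
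\end{lemma}

\begin{proof}
Suppose that there is a complete identifying sequence of degree at most $d$.

\medskip\noindent\emph{Step 1: a formula on few nodes.}
Call a parameter \emph{plain} if it has the form $\omega_{uv}$ and equals $\tau(\sigma_{uv})$. Let $q$ be the first parameter of the sequence that is not plain. Replacing each plain $\omega_{uv}$ by $\sigma_{uv}$ in its polynomial, we obtain an identifying polynomial $qa-b$ with $a,b\in\R[\sigma]$ and $\deg a\le d-1$. As in the proof of Lemma~\ref{lem:rank}, we may assume that it has a single multidegree. Let $S$ consist of the support of $\mdeg(a)$ and the indices of $q$. Then $|S|\le2d$. The multidegrees of the variables $\sigma_{uv}$ are nonnegative, so $a$ and $b$ involve only variables $\sigma_{uv}$ with $u,v\in S$.

\medskip\noindent\emph{Step 2: two points where the denominator is nonzero.}
Let $U$ be the union of the $2k$ classes. The \emph{selector} of $u\in L_i$ is $\omega_{p'_iu}$, and the selector of $v\in R_j$ is $\omega_{p_jv}$. For $T\subseteq U$, let $\theta^T$ be the parameter point over $\R(\theta)$ at which the selectors of $U\setminus T$ are zero and all other parameters remain indeterminates. Clearly $\tau(a)$ is nonzero at $\theta^U$. Each $\tau(\sigma_{uv})$ is linear in $\omega$, so every term of $\tau(a)$ contains at most $d-1$ selectors. Fix one term, and let $T$ be the set of nodes whose selectors occur in it. Then $|T|\le2k+1$, and $\tau(a)$ is nonzero at $\theta^T$.

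Consider either of the two points $\theta^U$ and $\theta^T$, and evaluate the $F_{uv}$ there. Call $\delta\in\K^D$ \emph{admissible} if $F_{uv}(\delta)=0$ for all test pairs contained in $S$. Given $\delta$, we move the point by
\begin{align*}
\lambda_{pu}&\mapsto\lambda_{pu}-\delta_{pu},\quad \omega_{pu}\mapsto\omega_{pu}+\delta_{pu}\omega_{pp}&&\text{for each edge }p\to u,\\
\omega_{uv}&\mapsto\omega_{uv}+F_{uv}(\delta)&&\text{for sinks }u,v\text{ that are equal or joined.}
\end{align*}
Expanding shows that the first line turns $F_{uv}(\lambda)$ into $F_{uv}(\lambda)-F_{uv}(\delta)$. By~\eqref{eq:twolayer}, the covariance of a test pair therefore decreases by $F_{uv}(\delta)$, and no other covariance changes. An admissible move thus preserves the values of $a$ and $b$. Since the value of $a$ is nonzero, \emph{no admissible move at $\theta^U$ or $\theta^T$ changes $q$}. The remaining steps contradict this.

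\medskip\noindent\emph{Step 3: solutions on the core.}
We first solve the equations $F_{uv}(\delta)=0$ of all compatible pairs. At $\theta^U$, put
\[
\delta_{p_ju}=\sum_{i=1}^k\omega_{p'_iu},\qquad \delta_{p'_iv}=-\sum_{j=1}^k\omega_{p_jv}
\]
for all left sinks $u$ and right sinks $v$. Put $\delta_{e_0}=0$, and put $\delta_e=1$ on the edges out of the sources $m_{uv}$. By~\eqref{eq:core} this is a solution, and it is nonzero on every core edge except $e_0$.

We claim that at $\theta^T$ there is a solution over $\K$ with $\delta_{e_0}\ne0$. Otherwise we have an identity of linear forms $\delta_{e_0}=\sum\gamma_{uv}F_{uv}(\delta)$, summed over left sinks $u$ and right sinks $v$, with $\gamma_{uv}=0$ for incompatible pairs. The coefficient of $\delta_{e_0}$ shows that $\gamma_{\ell_0r_0}\ne0$. The coefficients of $\delta_{p_ju}$ and $\delta_{p'_iv}$ give
\begin{align}
\gamma_{ur_0}\omega_{p_jr_0}+\sum_{v\in R_j\cap T}\gamma_{uv}\omega_{p_jv}&=0&&\text{for all left sinks $u$ and }j\in[k],\label{eq:row}\\
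\gamma_{\ell_0v}\omega_{p'_i\ell_0}+\sum_{u\in L_i\cap T}\gamma_{uv}\omega_{p'_iu}&=0&&\text{for all right sinks $v$ and }i\in[k].\label{eq:col}
\end{align}
Taking $u=\ell_0$ in~\eqref{eq:row} and $v=r_0$ in~\eqref{eq:col}, we see that $T$ meets all $2k$ classes. Since $|T|\le2k+1$, on one of the two sides it meets each class exactly once. Compatibility and the equations~\eqref{eq:row}--\eqref{eq:col} are symmetric in the sides, so we may assume that $R_j\cap T=\{r_{jt_j}\}$ for all $j$. By~\eqref{eq:col} with $v=r_0$, each $L_i$ contains a node $u=\ell_{is_i}$ with $\gamma_{ur_0}\ne0$. By~\eqref{eq:row}, this node has $\gamma_{ur_{jt_j}}\ne0$ for every $j$, so it is compatible with every $r_{jt_j}$. For $j=i$ this means $s_i=t_i$. For $j\ne i$ it then means that $t_it_j$ is an edge of $H$. So $t_1,\dots,t_k$ form a clique, contrary to our assumption. This proves the claim.

\medskip\noindent\emph{Step 4: for every $f\in D$, one of the two points has an admissible $\delta$ with $\delta_f\ne0$.}
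The chain of a core edge $e$ has $2d+1$ new sinks. Hence one of its links is not contained in $S$, and we fix such a link. Extend each of the two solutions of Step 3 along the chain by solving the equations~\eqref{eq:link} of all other links, starting from both ends. The coefficients of these equations are not selectors, so they are nonzero at both points. The edges before the fixed link receive nonzero multiples of $\delta_e$, and the edges after it receive nonzero multiples of $\delta_{e_0}$. Doing this for all chains gives an admissible vector at each point, and on every edge at least one of the two is nonzero.

\medskip\noindent\emph{Step 5: there is $f\in D$ such that, at either point, every $\delta\in\K^D$ with $\delta_f\ne0$ changes $q$.}
If $q$ is $\lambda_{pu}$ or $\omega_{pu}$ for an edge $p\to u$, take this edge. Otherwise, since $q$ is not plain,~\eqref{eq:twolayer} shows that $q=\omega_{uv}$ for sinks $u,v$ that do not form a test pair and for which $F_{uv}$ is not identically zero. We need $F_{uv}(\delta)\ne0$, and there are three cases.
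\begin{enumerate}
\item[(a)] The sinks have a common parent $p$, which includes the case $u=v$. Take $f=(p\to u)$. The indeterminate $\omega_{pv}$ is not among the generators of $\K$, so $\delta$ does not involve it. Its coefficient in $F_{uv}(\delta)$ is $\delta_f$ or $2\delta_f$. Hence $F_{uv}(\delta)\ne0$.
\item[(b)] The sinks form an incompatible pair $(u,v)$. Take $f=(m_{uv}\to u)$. The indeterminate $\omega_{m_{uv}v}$ is not among the generators of $\K$, and we conclude as in (a).
\item[(c)] In all other cases, $u$ and $v$ are not both in the core. After exchanging them if necessary, some parent $p$ of $u$ is joined to $v$. As $p$ is not a parent of $v$, the edge $p\leftrightarrow v$ was added for a link $\{u',v\}$ with $p\to u'$. We have $u'\ne u$, because $\{u,v\}$ is not a test pair. So $p$ has two children and is one of the $p_j$ or $p'_i$. Thus $u$ is in the core, and $v$ is the first new sink in the chain of $p\to u'$. The only core source joined to $v$ is $p$, and the only core sink joined to the parent of $v$ is $u'$. Hence $F_{uv}(\delta)=\delta_{pu}\omega_{pv}$, where $\omega_{pv}$ is not a selector. Take $f=(p\to u)$.
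\end{enumerate}
Steps 4 and 5 give an admissible move that changes $q$, which contradicts Step 2.
\end{proof}

\end{document}
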